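# A SHORT PROOF OF THE RISK BOUND FOR POLYNOMIAL–TRIGONOMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let μ be a function on [0,2π] with a square integrable derivative of order d ≥ 1, observed at n fixed points with uncorrelated errors of mean zero and common variance. Eubank and Speckman (1987) bounded the mean squared error, averaged over the design, of regression on a polynomial of degree d together with sines and cosines of frequency at most λ. We give a short proof of their theorem. The Fourier tail of μ⁽ᵈ⁾ is integrated d times, and the result is estimated on λ+1 equal subintervals. No boundary polynomial, weighted projection or auxiliary lemma is needed. The bound has an explicit constant and holds for every fixed design, with the squared bias controlled by the largest fraction of the design points in one subinterval. The same argument proves their results for regression on polynomials with sines alone or cosines alone.

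**Keywords:** Nonparametric regression; Trigonometric regression; Polynomial regression; Large sieve

## 1. INTRODUCTION

A trigonometric polynomial is periodic and a regression curve usually is not, so a purely trigonometric fit tends to be biased near the ends of the interval. Eubank and Speckman (1987), cited below as ES, showed that adding a few powers of t to the regressors restores the usual nonparametric rate of convergence. This note gives a simpler proof of that result.

Suppose that

$$y_j=\mu(t_j)+\epsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$

with fixed t_j in [0,2π] and uncorrelated errors of mean zero and variance σ². Theorem 1 of ES concerns least squares on polynomials of degree d and trigonometric terms of frequency at most λ. It assumes that μ has d−1 absolutely continuous derivatives with μ⁽ᵈ⁾ square integrable. It also assumes that the design points are distinct, and compares their empirical distribution with a distribution having a continuous positive density w. If δ_n is the Kolmogorov–Smirnov distance between the two, the conclusion is that the mean squared error over the design satisfies

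$$R_n(\lambda)=O(\lambda^{-2d})+\sigma^2(2\lambda+d+1)/n+O(\delta_n\lambda^{-2d+1}). \tag{1.2}$$

The proof in ES first subtracts a polynomial chosen to give μ periodic boundary values. Repeated integration by parts then gives the decay of the Fourier coefficients. To reach the design points, the proof passes through a projection in L₂(w), at the cost of three lemmas. These compare weighted with unweighted projections, control the derivative of the weighted projection, and replace w by the empirical distribution.

Two observations remove this apparatus. First, a function lies in the regression space as soon as its dth derivative is a trigonometric polynomial of degree at most λ. We may therefore truncate the Fourier series of μ⁽ᵈ⁾ and disregard boundary values. Second, the error of this approximation can be bounded directly at the design points by counting how many of them fall in each short interval. The density enters only in the last line, and only through an upper bound.

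Both devices have a history. Approximating the highest derivative and integrating back underlies the Ritz projections studied by Sande, Manni and Speleers (2020, Section 2.2). The inequality we use on each interval is the one behind Gallagher's (1967) proof of the large sieve; see also Montgomery (1978). Augmenting a Fourier basis by polynomials goes back to Krylov, and Herremans and Huybrechs (2023, Section 4.1) describe the customary treatment by matching endpoint derivatives. What is offered here is the combination of the two devices, which we have not seen applied to (1.2). Eubank and Speckman (1990, 1991) are later journal treatments of the estimator. We have not examined the proofs in those two articles, and our detailed comparisons refer to the 1987 report.

Section 2 contains the theorem and its proof. Section 3 treats sines and cosines separately, and Section 4 summarizes. The Appendix checks that the design matrix has full rank, a point ES take for granted and one that no upper bound here requires.

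## 2. POLYNOMIAL–TRIGONOMETRIC REGRESSION

Fix integers d ≥ 1 and λ ≥ 0, and let V be the space of real functions

$$g(t)=\sum_{k=0}^{d}b_kt^k+\sum_{k=1}^{\lambda}(c_k\cos kt+s_k\sin kt). \tag{2.1}$$

The estimator μ_λ is a member of V minimizing Σ_j (y_j − g(t_j))². Its values at the design points are uniquely determined. Let r ≤ 2λ+d+1 denote the rank of the design matrix.

### 2.1 ASYMPTOTIC PROPERTIES

The risk to be bounded is

$$R_n(\lambda)=n^{-1}\sum_{j=1}^nE\big(\mu(t_j)-\mu_\lambda(t_j)\big)^2 .$$

Put L = λ+1 and h = 2π/L. Divide [0,2π] into the L *cells* [0,h], (h,2h], …, (2π−h,2π], and let

$$p=\max_{\text{cells }J}\ n^{-1}\,\#\{j:t_j\in J\}.$$

Write W_n for the empirical distribution function of the design, and ‖·‖ for the norm of L₂[0,2π].

**Theorem 1.** *Let d ≥ 1, and suppose that μ, …, μ⁽ᵈ⁻¹⁾ are absolutely continuous and μ⁽ᵈ⁾ is square integrable. Under (1.1), for every design and every λ ≥ 0,*

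$$0\le R_n(\lambda)-\sigma^2r/n\le 3p\,L^{-2d+1}\|\mu^{(d)}\|^2. \tag{2.2}$$

*In particular, if W is a distribution function on [0,2π] with density w ≤ β, and δ_n = sup_t |W_n(t) − W(t)|, then*

$$0\le R_n(\lambda)-\sigma^2r/n\le\big(6\pi\beta\,L^{-2d}+6\,\delta_nL^{-2d+1}\big)\|\mu^{(d)}\|^2. \tag{2.3}$$

A continuous density on [0,2π] is bounded, so (2.3) applies under the hypotheses of ES. The Appendix shows that r = 2λ+d+1 whenever there are at least that many distinct design points, and (2.3) then gives (1.2). If there are more regressors than observations, (1.2) can only be read as an upper bound, since the variance term never exceeds σ². That bound also follows from (2.3).

**Proof.** The vector of fitted values is an orthogonal projection of the data, of rank r. Hence

$$R_n(\lambda)-\sigma^2r/n=\min_{g\in V}\ n^{-1}\sum_{j=1}^n\big(\mu(t_j)-g(t_j)\big)^2, \tag{2.4}$$

and it is enough to exhibit one good g.

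Let Σ_k a_k e^{ikt} be the Fourier series of μ⁽ᵈ⁾, and define the real function

$$f(t)=\sum_{|k|\ge L}\frac{a_k}{(ik)^d}\,e^{ikt}.$$

Termwise differentiation d times is valid: the series for the derivatives of order less than d converge uniformly, by the Cauchy–Schwarz inequality, and the series for the dth converges in L₂. Thus

$$(\mu-f)^{(d)}=\sum_{|k|\le\lambda}a_ke^{ikt}.$$

Integrating the right side d times produces a function of the form (2.1), with the constant a₀ supplying the term in t^d. So g = μ − f belongs to V. By Parseval's identity,

$$\|f\|\le L^{-d}\|\mu^{(d)}\|,\qquad \|f'\|\le L^{-d+1}\|\mu^{(d)}\|. \tag{2.5}$$

For s and t in the same cell J we have f(t)² ≤ f(s)² + 2∫_J |ff′|. Averaging over s gives

$$\sup_J f^2\le h^{-1}\int_Jf^2+2\int_J|ff'|.$$

No cell contains more than np design points. Summing over the cells and using Cauchy–Schwarz, we obtain

$$n^{-1}\sum_{j=1}^nf(t_j)^2\le p\,\big(h^{-1}\|f\|^2+2\|f\|\,\|f'\|\big). \tag{2.6}$$

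Since h⁻¹ ≤ L, substituting (2.5) proves (2.2). Finally, a cell has W-measure at most βh, so p ≤ βh + 2δ_n, which gives (2.3). □

The function f is the same as the Fourier remainder that ES obtain after their boundary adjustment. Here it is written down without constructing that adjustment. Because (2.4) allows any g in V, this same f can be evaluated at the design points, and a projection adapted to w is never required. The proof also shows that the two bias terms in (1.2) have a single source: they are the two terms in the bound p ≤ βh + 2δ_n.

If only (1.2) is wanted, (2.6) may be replaced by the integration by parts that ES use in their Lemma 3, a form of Koksma's inequality:

$$n^{-1}\sum_{j=1}^n f(t_j)^2=\int_0^{2\pi} f^2w+\int_0^{2\pi}(W-W_n)(f^2)'\le\beta\|f\|^2+2\delta_n\|f\|\,\|f'\|.$$

With (2.5), this improves the constants 6πβ and 6 in (2.3) to β and 2. The advantage of counting is that it needs no reference distribution.

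### 2.2 EXAMPLES

Let μ be as in Theorem 1 and take λ of exact order n^{1/(2d+1)}. By (2.2),

$$R_n(\lambda)=O\big(n^{-2d/(2d+1)}\big)\qquad\text{whenever } p=O(1/\lambda). \tag{2.7}$$

This is the usual optimal rate for d derivatives (Stone (1982)).

Given a bounded density, the condition on p holds if δ_n = O(n^{−1/(2d+1)}). That covers the two designs considered by ES. If W(t_j) = j/n, then δ_n ≤ 1/n. If the t_j are an independent sample from W, and the risk is computed conditionally on them, then δ_n = O((n⁻¹ log log n)^{1/2}) almost surely (Csörgő and Révész (1981)).

The condition can also hold when W_n has no limit. Suppose only that any two design points are at least c/n apart, for a fixed c > 0. A cell then holds at most nh/c + 1 of them, so p ≤ 2π/(cL) + 1/n and (2.7) follows. Such a design may leave large gaps. This does no harm because R_n measures the error only at the design points.

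## 3. OTHER ESTIMATORS

Theorem 2 of ES concerns designs in [0,π], with sines added to a polynomial of odd degree or cosines added to one of even degree. Both cases follow from the argument above.

For d ≥ 0, let ψ_k(t) = sin kt if d is odd and ψ_k(t) = cos kt if d is even. In this section R_n(λ) and r refer to regression on 1, t, …, t^d, ψ₁, …, ψ_λ, so that r ≤ λ+d+1. Norms are taken on [0,π], and p is computed from L = λ+1 cells of length h = π/L.

**Theorem 2.** *Let m ≥ 1 equal d or d+1. Suppose that μ, …, μ⁽ᵐ⁻¹⁾ are absolutely continuous on [0,π] and μ⁽ᵐ⁾ is square integrable. Under (1.1), for every design in [0,π] and every λ ≥ 0,*

$$0\le R_n(\lambda)-\sigma^2r/n\le3p\,L^{-2m+1}\|\mu^{(m)}\|^2 .$$

*If W is a distribution function on [0,π] with density at most β, and δ_n = sup_t |W_n(t) − W(t)|, the right side is at most*

$$\big(3\pi\beta L^{-2m}+6\,\delta_nL^{-2m+1}\big)\|\mu^{(m)}\|^2 .$$

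Here r = λ+d+1 whenever there are at least that many distinct design points; see the Appendix.

**Proof.** If m = d, let φ_k(t) = cos kt for k ≥ 0. If m = d+1, let φ_k(t) = sin kt for k ≥ 1. In either case the φ_k form an orthogonal basis of L₂[0,π], and for k ≥ 1 we have ψ_k⁽ᵐ⁾ = ηk^m φ_k, with a fixed sign η. Expand μ⁽ᵐ⁾ = Σ a_kφ_k and put

$$f=\eta\sum_{k\ge L}k^{-m}a_k\psi_k .$$

As before, (μ−f)⁽ᵐ⁾ = Σ_{k≤λ} a_kφ_k. A constant term appears in this sum only when m = d. Integrating m times therefore gives a combination of ψ₁, …, ψ_λ and a polynomial of degree at most d, so μ − f lies in the regression space.

For k ≥ 1, each of the families {φ_k}, {ψ_k} and {ψ_k′/k} is orthogonal, with squared norms π/2. Hence (2.5) holds with m in place of d. The derivations of (2.4) and (2.6) are unchanged, and again h⁻¹ ≤ L and p ≤ βh + 2δ_n. Both bounds follow. □

## 4. SUMMARY AND CONCLUSIONS

The risk bound of Eubank and Speckman follows from the projection identity for least squares, Parseval's identity applied to μ⁽ᵈ⁾, and the fundamental theorem of calculus on λ+1 intervals. The polynomial regressors serve to absorb the mean of μ⁽ᵈ⁾ and the constants of integration. The design enters the bias bound only through its most crowded interval. Under the same smoothness assumption on μ, the theorem therefore holds without continuity or positivity of the design density, and in the form (2.2) without any density at all.

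## APPENDIX

We verify the two statements about rank. In each case it suffices to show that if a combination g of the regressors has as many distinct zeros as there are regressors, then all its coefficients vanish.

In Section 2, suppose that g has 2λ+d+1 distinct zeros in [0,2π]. Since d ≥ 1, Rolle's theorem gives 2λ+1 distinct zeros of g⁽ᵈ⁾ in the open interval (0,2π). A nonzero trigonometric polynomial of degree at most λ has at most 2λ zeros there, so g⁽ᵈ⁾ ≡ 0.

In Section 3, suppose that g has λ+d+1 distinct zeros in [0,π]. Then g⁽ᵈ⁾ has λ+1 distinct zeros in [0,π]. It is a polynomial of degree at most λ in cos t, and cos t is one-to-one on [0,π], so again g⁽ᵈ⁾ ≡ 0.

In both cases the coefficient of t^d and all the trigonometric coefficients vanish. What remains is a polynomial of degree less than d with more than d zeros, so its coefficients vanish too.
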